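\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{deftn}{Definition}
\newcommand{\F}{\mathcal F}
\newcommand{\gopt}{\bar g_{opt}}
\newcommand{\hopt}{\bar h_{opt}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title{When Does Pulling Beat Pushing? Equality Conditions and Gap Bounds for Query Age of Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Pull-or-Wait (PoW) problem, a destination times its requests over a random-delay channel to minimize an age penalty at query instants. Ildiz, Yavascan, Uysal and Kartal proved that, for i.i.d.\ delays and periodic queries, the optimum is at most the optimal time average penalty of the Update-or-Wait (UoW) problem. We study when this inequality is strict. Throughout, delays are bounded, bounded away from zero, and independent of the queries. We first extend the inequality to stationary ergodic delays and arbitrary query processes. For i.i.d.\ delays and a sufficiently large cap on waiting times, we then give a necessary and sufficient condition for equality under periodic queries, for every period, power constraint and continuous nondecreasing penalty. When, in addition, the penalty is linear and the zero-wait policy does not solve the UoW problem, we prove the following. (i) Under periodic queries, equality holds exactly when the delay is uniform modulo the period. (ii) Under stationary ergodic square-integrable queries, to which the destination can react while it waits, equality holds exactly when the query history does not affect the mean number of queries in any window that opens one random delay later. (iii) In all other cases the gap has an explicit positive lower bound. For a class of delays with polynomially decaying characteristic function, our bound has the exact order as the period tends to zero.
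\end{abstract}

\begin{IEEEkeywords}
Age of information, point processes, pull-based communication, query age of information, threshold policies, update or wait
\end{IEEEkeywords}

\section{Introduction}
A remote sensor is useful only while the data it has delivered are recent. The \textit{age of information} (AoI) \cite{Kaul} quantifies this. In the \textit{Update-or-Wait} (UoW) problem \cite{Sun}, a source times its transmissions over a channel with random delay to minimize the time average of an age penalty. We write $\gopt$ for the optimal value.

Many applications read their data only at certain query instants. Ildiz, Yavascan, Uysal and Kartal \cite{PoW} therefore formulated the \textit{Pull-or-Wait} (PoW) problem, in which the destination times its requests to minimize the average penalty at the queries. We write $\hopt$ for its optimal value. Theorem 1 of \cite{PoW} states that
\begin{equation}\label{dom}
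\hopt\le\gopt
\end{equation}
for i.i.d.\ bounded delays, periodic queries and a common power constraint. Its proof postpones the optimal UoW schedule by a constant, so it does not tell whether knowledge of the queries has any value. The next example shows that the answer is delicate.

\textit{Example 1: Let the penalty be the age itself, let the delays be i.i.d.\ and uniform on $[1,5]$ msec, and let power be unconstrained and long waits be allowed. With one query every $4$ msec, no pull policy does better than $\gopt$. With one query every $3$ msec, some pull policy does strictly better, although the queries are more frequent. Equality holds in \eqref{dom} exactly for the periods $4,2,4/3,1,\dots$ msec (Section \ref{sec:ex}).}

We ask how general \eqref{dom} is, when it is strict, and how large the gap is. The delays are always bounded, bounded away from zero and independent of the queries. As in the proof in \cite{PoW}, the first wait is exempt from the cap on waiting times. Our contributions are as follows; all but the first assume i.i.d.\ delays and a sufficiently large cap.
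\begin{itemize}
\item We prove \eqref{dom} for stationary ergodic delays and arbitrary query processes (Theorem \ref{th:dom}). This comparison is posed as a future direction in \cite{PoW}.
\item For stationary ergodic square-integrable queries, when the optimal UoW threshold policy waits with positive probability, we characterize equality and bound the gap from both sides (Theorem \ref{th:gen}). Here the destination may react to queries while it waits. For the linear penalty, equality holds exactly when the queries cannot be predicted one delay ahead (Theorem \ref{th:lin}).
\item For periodic queries, we characterize equality whether or not the optimal UoW policy waits (Theorem \ref{th:per}). For the linear penalty in the waiting case, \eqref{dom} is strict unless the delay is uniform modulo the period.
\item In this last case we bound the gap from below through the characteristic function of the delay. Suppose that its modulus has exact order $\omega^{-\alpha}$ and that the delay can exceed the UoW threshold. Then the gap is $\Theta(T^{\max(1+\alpha,2\alpha)})$ as the period $T$ tends to zero (Theorem \ref{th:rate}).
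\end{itemize}

Section \ref{sec:rel} reviews earlier work, and Section \ref{sec:model} gives the model. Section \ref{sec:an} develops a converse and a family of policies, from which Section \ref{sec:main} derives the main results. Section \ref{sec:ex} gives examples, and Section \ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Related Work}\label{sec:rel}
Yates \cite{Yates} showed that waiting before an update can reduce the AoI. Sun et al.\ \cite{Sun} and Sun and Cyr \cite{SunCyr} solved the UoW problem for general penalties. The threshold policy of Section \ref{sec:an} and its optimality are theirs; we rederive its value because we need a converse that holds at each time instant. Query-aware scheduling has been studied for an erasure channel in \cite{Holm} and for multiple users in \cite{Liu}. Waiting strategies for a binary freshness metric appear in \cite{LUA}.

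Equality in \eqref{dom} is related to the fact that Poisson arrivals see time averages \cite{Wolff}. Melamed and Whitt \cite{MW} characterized, by a lack-of-bias condition, when arrivals see the time averages of a given process. Our question differs because the observed process is optimized against the arrivals, and only two optimal values are compared.

The closest works are \cite{PoW}, its conference companion \cite{ISIT}, and \cite{SIU}. Besides \eqref{dom} for periodic queries, \cite{PoW} proves equality for Poisson queries and solves the PoW problem for periods above four times the largest delay. Ildiz, Avsar and Uysal \cite{SIU} prove \eqref{dom} for all query processes when the delay is constant. We know of no earlier characterization of equality, or general lower bound on the gap, for random delays. Our proof of Theorem \ref{th:dom} develops the time-shift idea of \cite{PoW}. The strict inequalities need policies that keep adapting to the queries.

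\section{System Model and Problem Definition}\label{sec:model}
We follow the model of \cite{PoW}. Update $j\ge0$ is requested and generated at time $R_j$, with $R_0=0$, and is delivered at $D_j=R_j+Y_j$. The next request is made at $R_{j+1}=D_j+Z_j$. For $j\ge1$ we require $Z_j\in[0,M]$, where $M<\infty$. The first wait $Z_0\ge0$ need only be bounded by a constant that depends on the policy.

The delays are stationary and ergodic, with values in $[B_L,B_U]$, where $B_L>0$ is their essential infimum. Their distribution function is $F$, and $Y$ denotes an independent variable with this distribution. The age is $\Delta(t)=t-\max\{R_j:D_j\le t\}$, with $\Delta(t)=t$ before $D_0$. The penalty $g$ is continuous, nonnegative and nondecreasing.

The queries $0<Q_1\le Q_2\le\cdots$ tend to infinity and are independent of the delays. Let $N$ be their counting measure and $\F_t$ their completed history up to time $t$. A policy chooses $R_j$ from an independent random seed, the delays $Y_0,\dots,Y_{j-1}$, and the queries strictly before $R_j$. Formally, for fixed seed and delays, $R_j$ is \textit{predictable}: it is an almost sure limit of $(\F_t)$-stopping times smaller than $R_j$.

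The policies of \cite{PoW} fix $Z_j$ at time $D_j$, whereas ours may also react during a wait. We use this freedom only for nonperiodic queries in Theorems \ref{th:gen} and \ref{th:lin}. The other theorems hold under either convention.

Let $n(t)=\#\{j:R_j\le t\}$. The power constraint is
\[
\bar r:=\limsup_{t\to\infty}E[n(t)]/t\le f,
\]
where $f\in(0,\infty]$ and $1/f<E[Y]+M$. With the infima taken over policies that satisfy it, define
\[
\hopt=\inf\limsup_{n\to\infty}\frac1nE\sum_{k=1}^ng(\Delta(Q_k)),\qquad
\gopt=\inf\limsup_{t\to\infty}\frac1tE\int_0^tg(\Delta(s))\,ds .
\]
In \cite{PoW,Sun} the time average is taken over $n$ updates instead of $t$ time units. The value of $\gopt$ is the same, because the two averages agree for stationary policies, and these suffice both there \cite[Theorems 1 and 2]{Sun} and here (Appendix \ref{app:dom}).

We write $*$ for convolution, $\hat\psi(\omega)=\int\psi(u)e^{-i\omega u}du$, and $\phi(\omega)=E[e^{-i\omega Y}]$.

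\section{Problem Formulation and Analysis}\label{sec:an}
The policy with threshold $b$ sets $R_{j+1}-R_j=\max(Y_j,b)$. Let $G(u)=E[g(u+Y)]$, and put
\[
S_b(u)=\Pr\big(0\le u<\max(Y,b)\big),\qquad m_b=\int S_b,\qquad c_b=\int_0^\infty\big(G(b)-G(u)\big)S_b(u)\,du .
\]
Note that $S_{b'}-S_b=F\,\mathbf 1_{[b,b')}$ for $b'>b$.

\begin{deftn}
The UoW threshold $\beta$ is the least $b\ge B_L$ with $c_b\ge0$ and $m_b\ge1/f$. We write $m=m_\beta$, $c=c_\beta$, and $p=1-E[Y]/m$.
\end{deftn}

The threshold exists because $m_b$ and $c_b$ are continuous and $b=\max(B_U,1/f)$ qualifies. The number $p$ is the fraction of time that the threshold policy spends waiting. We have $p=0$ exactly when $\beta=B_L$, which gives the zero-wait policy. For $g(x)=x$ it follows that
\begin{equation}\label{pcond}
p>0\iff E[Y^2]>2B_LE[Y]\ \text{ or }\ fE[Y]<1 .
\end{equation}

\begin{deftn}
Assumption (A) means that the delays are i.i.d., that $M\ge3\beta/2$, and that $N$ is a stationary ergodic point process on $\mathbb R$ with intensity $\lambda>0$ and $E[N([0,1])^2]<\infty$. The $Q_k$ are then its positive points, and $\F_t$ covers $(-\infty,t]$.
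\end{deftn}

Periodic queries are covered by placing them at $\Theta+T\mathbb Z$, with $\Theta$ uniform on $[0,T)$. This gives the same $\hopt$ as $Q_k=kT$, since the seed can simulate $\Theta$ and the first wait can absorb any phase difference.

We assume (A) for the rest of this section. Since $g(\Delta)$ is bounded and $E|N((0,t])-\lambda t|=o(t)$, the query average of a policy equals $\limsup_t(\lambda t)^{-1}E\int_{(0,t]}g(\Delta)\,dN$.

\begin{deftn}
The request kernel and the predicted value of a request are
\[
K(v)=E\big[\big(g(\beta+Y)-g(v)\big)S_\beta(v-Y)\big],\qquad
\Xi=\frac1\lambda E\Big[\int K\,dN\,\Big|\,\F_0\Big],
\]
with $K(v)=0$ for $v<0$.
\end{deftn}

The kernel is bounded, right-continuous and compactly supported in $[B_L,\infty)$. Moreover, $E[\Xi]=\int K=c$.

\subsection{A Converse for All Policies}
Let $A(s)=s-\max\{R_j:R_j\le s\}$ be the time since the last request. Let $E_N$ denote expectation over the seed and the delays, with the query path fixed.

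\begin{lemma}\label{lem:id}
For every policy, $t\ge B_U$, $s,b\ge0$, and nondecreasing $\psi$,
\begin{align}
E_N[g(\Delta(t))]&=\int E_N\big[g(y+A(t-y))\big]\,F(dy),\label{id}\\
E_N[\psi(A(s))]&\ge\psi(b)-E_N\sum_{j:R_j\le s}\big(\psi(b)-\psi(s-R_j)\big)S_b(s-R_j).\label{lb}
\end{align}
\end{lemma}
\begin{proof}
Updates are delivered in order, so
\[
g(\Delta(t))=g(t)+\sum_{j\ge1:R_j\le t}\big[g(t-R_j)-g(t-R_{j-1})\big]\mathbf 1\{R_j\le t-Y_j\}.
\]
The delay $Y_j$ is independent of $(R_{j-1},R_j,N)$. Under $E_N$ we may therefore replace every $Y_j$ in the indicators by the same independent $Y$. The sum then telescopes to $g(Y+A(t-Y))$, which proves \eqref{id}.

With $u_j=s-R_j$, we have
\[
\psi(A(s))-\psi(b)=\sum_{j:u_j\ge0}(\psi(u_j)-\psi(b))\mathbf 1\{u_j<R_{j+1}-R_j\}.
\]
Replace the indicator by $\mathbf 1\{u_j<\max(Y_j,b)\}$. If $u_j<b$, the coefficient is nonpositive and the indicator does not decrease. If $u_j\ge b$, the coefficient is nonnegative and the indicator does not increase. Averaging over $Y_j$ gives \eqref{lb}.
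\end{proof}

Taking $b=\beta$ and $\psi=g(y+\cdot)$, we obtain
\begin{equation}\label{key}
E_N[g(\Delta(t))]\ge G(\beta)-E_N\sum_jK(t-R_j),\qquad t\ge B_U .
\end{equation}
At most one update is in transit at any time, so
\begin{equation}\label{busy}
E\sum_jS_0(t-R_j)\le1 .
\end{equation}
Integrating over $t$ gives $\bar r\le1/E[Y]$. By the minimality of $\beta$, at least one of $c=0$, $m=1/f$ and $m=E[Y]$ holds. Hence every feasible policy satisfies
\begin{equation}\label{rate}
\bar r\le1/E[Y],\qquad c\,\bar r\le c/m .
\end{equation}

\begin{prop}\label{pr:conv}
Under (A), the policy with threshold $\beta$ attains $\gopt=G(\beta)-c/m$, and
\begin{equation}\label{upper}
\gopt-\hopt\le(\esssup\Xi-c)/E[Y].
\end{equation}
\end{prop}
\begin{proof}
We average \eqref{key} first over time and then over the queries. See Appendix \ref{app:conv}.
\end{proof}

\subsection{Moving Threshold Policies}
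Inequality \eqref{key} suggests requesting more often when the predicted value is high. Changing one wait, however, moves all later requests. We avoid this difficulty by prescribing the request intensity and solving for a threshold that produces it.

Let $\eta$ be a measurable function of the query history up to time $0$, with $|\eta|\le1$. Let $\eta_t$ be the same function of the history seen from time $t$. For $0<\epsilon<1$, put $\rho(t)=(1+\epsilon\eta_t)/m$, and suppose that $S_0*\rho<1$ everywhere. The function $(S_b*\rho)(t)$ is continuous in $(b,t)$, and increases strictly to infinity in $b\ge B_L$. Therefore
\begin{equation}\label{mass}
(S_{b(t)}*\rho)(t)=1
\end{equation}
defines a continuous adapted process $b(t)>B_L$. Fix a constant $d\le1$ such that $|S_\beta*\eta|\le md$ everywhere; $d=1$ always works. Let $\osc$ be the modulus of continuity of $g$ on $[0,B_U+2\beta]$.

\begin{prop}\label{pr:move}
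Assume (A). Suppose that $S_0*\rho<1$, that $t-b(t)$ is nondecreasing, and that $|b(t)-\beta|\le\delta$ for a constant $\delta\le\beta/2$. Then there is a policy with $\bar r=(1+\epsilon E[\eta])/m$ whose query average is at most
\begin{equation}\label{gain}
\gopt-\frac\epsilon mE[\eta\,\Xi]+\epsilon d\osc(\delta).
\end{equation}
\end{prop}
\begin{proof}
The policy requests as soon as the channel is idle and the last request is at least $b(t)$ old. Appendix \ref{app:move} shows that its request intensity is exactly $\rho$, and evaluates its cost.
\end{proof}

\begin{lemma}\label{lem:wait}
If $p>0$ and $\epsilon\le p/3$, the three conditions of Proposition \ref{pr:move} hold with $\delta=3\beta\epsilon d/(2p)$.
\end{lemma}
\begin{proof}
First, $S_0*\rho\le(1+\epsilon)(1-p)<1$. Next, fix $t$ and write $b=b(t)$. The function $x\mapsto m_x-E[Y]=\int_0^xF$ is convex, vanishes at $0$, and equals $pm$ at $\beta$. Hence $|m_b-m|\ge pm|b-\beta|/\beta$. By \eqref{mass},
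\[
(1-\epsilon)|m_b-m|/m\le\big|((S_b-S_\beta)*\rho)(t)\big|=|1-(S_\beta*\rho)(t)|\le\epsilon d .
\]
Since $\epsilon\le p/3\le1/3$, this gives $|b-\beta|\le\delta\le\beta/2$.

Finally, $m_b-E[Y]\le bF(b)\le m_bF(b)$, and \eqref{mass} gives $m\le(1+\epsilon)m_b$. Thus $1-F(b)\le(1+\epsilon)(1-p)$. For $h>0$,
\begin{align*}
(S_{b+h}*\rho)(t+h)-1&=\int_t^{t+h}\rho-\int_b^\infty[F(u+h)-F(u)]\rho(t-u)\,du\\
&\ge\frac hm\big[1-\epsilon-(1+\epsilon)(1-F(b))\big]\ge0,
\end{align*}
because $(1+\epsilon)^2(1-3\epsilon)\le1-\epsilon$. Therefore $b(t+h)\le b(t)+h$.
\end{proof}

\section{When the PoW Problem Strictly Dominates the UoW Problem}\label{sec:main}
We begin with the weak inequality, which does not need (A).

\begin{theorem}\label{th:dom}
In the model of Section \ref{sec:model}, $\hopt\le\gopt$ for every stationary ergodic delay process with values in $[B_L,B_U]$ and every query process independent of it.
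\end{theorem}
\begin{proof}
A nearly optimal stationary UoW policy, started after a long random wait, has expected penalty close to $\gopt$ at \emph{every} late instant. See Appendix \ref{app:dom}.
\end{proof}

\subsection{Stationary Queries}
\begin{theorem}\label{th:gen}
Assume (A) and $p>0$. Then $\hopt=\gopt$ if and only if $\Xi=c$ almost surely. If $g$ is $L$-Lipschitz on $[0,B_U+2\beta]$, with $L>0$, and $\Gamma=E[(\Xi-c)^+]$, then
\[
\frac{p\,\Gamma^2}{6L\beta m^2}\le\gopt-\hopt\le\frac{\esssup\Xi-c}{E[Y]} .
\]
The gain on the left is achieved at the transmission rate $1/m$ of the optimal UoW policy.
\end{theorem}
\begin{proof}
The upper bound is \eqref{upper}. Together with Theorem \ref{th:dom}, it gives equality when $\Xi=c$. Otherwise $\Gamma>0$. Take $\eta=\mathbf 1\{\Xi>c\}-\Pr(\Xi>c)$ and $d=1$, so that $E[\eta]=0$ and $E[\eta\Xi]=\Gamma$. Proposition \ref{pr:move} and Lemma \ref{lem:wait} give
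\[
\gopt-\hopt\ge\epsilon\big[\Gamma/m-\osc(3\beta\epsilon/(2p))\big],\qquad0<\epsilon\le p/3 .
\]
This is positive for small $\epsilon$. In the Lipschitz case take $\epsilon=p\Gamma/(3L\beta m)$. This choice is allowed because $\Gamma\le E[\Xi^+]\le\int K^+\le L\beta^2/2\le L\beta m$.
\end{proof}

For $g(x)=x$ the kernel factorizes:
\[
K(v)=E[\kappa(v-Y)],\qquad\kappa(u)=(\beta-u)S_\beta(u),\qquad\hat K=\phi\,\hat\kappa .
\]
Since $\kappa$ can change sign, it could conceivably cancel a predictable pattern in the queries. The next lemma excludes this. It uses a first-order multiplier, a device borrowed from Popov's stability criterion \cite{Popov}.

\begin{lemma}\label{lem:pos}
Let $g(x)=x$, $\omega\ne0$ and $a=\sqrt{1+\beta^2\omega^2}$. Then
\[
\operatorname{Re}\big[(1+i\beta\omega)\hat\kappa(\omega)\big]\ge\frac{p(a-1)^2}{2\omega^2}.
\]
\end{lemma}
\begin{proof}
Put $X=\max(Y,\beta)$, $W=X-\beta$, $z=1-i\beta\omega$ and $\zeta=(1+i\omega W)e^{-i\omega X}$. Evaluating $\hat\kappa(\omega)=E\int_0^X(\beta-u)e^{-i\omega u}du$ gives $\omega^2\hat\kappa(\omega)=z-E[\zeta]$. Since $c=\beta E[X]-E[X^2]/2$, we have
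\[
|z|^2-E|\zeta|^2=\omega^2(\beta^2-E[W^2])=2c\omega^2 .
\]
Consequently
\[
2\omega^2\operatorname{Re}[\bar z\hat\kappa(\omega)]=E|z-\zeta|^2+2c\omega^2\ge E|z-\zeta|^2 .
\]
On $\{Y\le\beta\}$ we have $|\zeta|=1$, so $|z-\zeta|\ge a-1$. This event has probability $F(\beta)\ge p$, because $pm=\int_0^\beta F\le mF(\beta)$.
\end{proof}

\begin{theorem}\label{th:lin}
Assume (A), $g(x)=x$ and $p>0$. Then $\hopt=\gopt$ if and only if
\begin{equation}\label{unpred}
E\big[N((Y,Y+x])\,\big|\,\F_0\big]=\lambda x\quad\text{almost surely, for every }x>0 .
\end{equation}
\end{theorem}
\begin{proof}
Appendix \ref{app:lin} uses Lemma \ref{lem:pos} to show that \eqref{unpred} is equivalent to $\Xi=c$. Theorem \ref{th:gen} then applies.
\end{proof}

\subsection{Periodic Queries}
For the period $T$, let $K_T(v)=\sum_{n\in\mathbb Z}K(v+nT)$ and $\omega_n=2\pi n/T$. The Fourier coefficients of $K_T$ are $\hat K(\omega_n)/T$, and $\Xi=TK_T(\Theta)$. If $\psi$ is $T$-periodic with $|\psi|\le1$, the choice $\eta=\psi(-\Theta)$ gives
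\begin{equation}\label{pereta}
\eta_t=\psi(t-\Theta),\qquad E[\eta\,\Xi]=(K*\psi)(0).
\end{equation}

\begin{theorem}\label{th:per}
Let the delays be i.i.d., let $M\ge3\beta/2$, and let the queries have period $T$.
\begin{enumerate}
\item[(i)] If $p>0$, then $\hopt=\gopt$ if and only if $K_T$ is constant. For $g(x)=x$, this happens if and only if $Y\bmod T$ is uniform on $[0,T)$.
\item[(ii)] If $p=0$, then $\hopt=\gopt$ if and only if $K_T=S_0*\mu$ for some nonnegative, locally finite, $T$-periodic measure $\mu$.
\end{enumerate}
In all other cases $\hopt<\gopt$.
\end{theorem}
\begin{proof}
The first claim of (i) follows from Theorem \ref{th:gen} and the right-continuity of $K_T$. For $g(x)=x$, Lemma \ref{lem:pos} gives $\hat\kappa(\omega_n)\ne0$ for $n\ne0$. So $K_T$ is constant exactly when $\phi(\omega_n)=0$ for all $n\ne0$, that is, when $Y\bmod T$ is uniform. Part (ii) is proved in Appendix \ref{app:per}.
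\end{proof}

\begin{theorem}\label{th:rate}
In the setting of Theorem \ref{th:per}, let $g(x)=x$ and $p>0$. For every $n\ge1$,
\begin{equation}\label{explicit}
\gopt-\hopt\ge\frac{p\beta}{24}\min\Big\{q_n^2,\frac{4q_n}{m\omega_n}\Big\},\qquad
q_n=\frac p8\bigg(\frac{\beta\omega_n}{\sqrt{1+\beta^2\omega_n^2}}\bigg)^3|\phi(\omega_n)| .
\end{equation}
Suppose also that $F(\beta)<1$ and that, for some $\alpha>0$, $\omega^\alpha|\phi(\omega)|$ stays between two positive constants for all large $\omega$. Then, as $T\to0$, the gap $\gopt-\hopt$ stays between two positive multiples of $T^{\max(1+\alpha,2\alpha)}$.
\end{theorem}
\begin{proof}
The lower bound uses a sinusoidal request intensity, and the upper bound uses \eqref{lb} with a periodic threshold. See Appendix \ref{app:rate}.
\end{proof}

The condition $F(\beta)<1$ is automatic when $f=\infty$. In that case $p>0$ forces $c=0$, whereas $F(\beta)=1$ would give $c=\beta^2/2$.

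\section{Examples}\label{sec:ex}
In this section the delays are i.i.d., $g(x)=x$, $f=\infty$ and $M\ge3\beta/2$.

\textit{Uniform delay.} In Example 1, $E[Y^2]=31/3>6=2B_LE[Y]$, so $p>0$ by \eqref{pcond}. The delay is uniform modulo $T$ exactly when $4/T$ is an integer, and Theorem \ref{th:per}(i) gives the claim.

\textit{Truncated exponential delay.} Let the density be proportional to $e^{-y}$ on $[B_L,B_U]$, with $E[Y^2]>2B_LE[Y]$. Then $\phi(\omega)$ is proportional to $(e^{-(1+i\omega)B_L}-e^{-(1+i\omega)B_U})/(1+i\omega)$. It never vanishes, and its modulus has exact order $1/\omega$. Hence \eqref{dom} is strict for every period, and the gap has order $T^2$ as $T\to0$.

\textit{Triangular delay.} For the symmetric triangular density on $[1,2]$, we have $p=0$, $c=17/48$ and $\phi(\omega)=O(\omega^{-2})$. Also $\hat S_0(\omega)=(1-\phi(\omega))/(i\omega)$ and $\hat\kappa(\omega)=O(1/|\omega|)$. In the series
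\[
\sum_n\frac{\hat K(\omega_n)}{\hat S_0(\omega_n)}e^{i\omega_nx},
\]
the constant term is $c/m>0$ and the other terms total $O(T^2)$. For small $T$, the series divided by $T$ is thus the density of a measure $\mu$ as in Theorem \ref{th:per}(ii). Equality therefore holds for \emph{all} sufficiently small periods. In particular, the hypothesis $p>0$ cannot be dropped from part (i).

\textit{Random queries.} Let $p>0$. For Erlang-2 renewal queries, the conditional mean intensity at time $t>0$ is $\lambda+Je^{-4\lambda t}$, where $J$ is $\F_0$-measurable and almost surely nonzero. So \eqref{unpred} fails, and \eqref{dom} is strict. Now consider Poisson arrivals of i.i.d.\ bursts, each of bounded size and shorter than $B_L$. The queries after time $B_L$ are independent of $\F_0$, so equality holds even though the queries need not be Poisson.

\section{Conclusions and Future Directions}\label{sec:con}
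For bounded stationary ergodic delays that are independent of the queries, pulling is never worse than pushing. For i.i.d.\ delays and a large waiting cap, we determined when it is strictly better. The answer covers all periodic queries, and all stationary ergodic square-integrable queries when the UoW threshold policy waits.

The equality question remains open for a small cap, for delays with memory, and for nonperiodic queries when $p=0$. Our policies certify a gain but are not claimed to be optimal, and the constants in the gap bounds have not been optimized.

\appendices
\section{Proof of Proposition \ref{pr:conv}}\label{app:conv}
Integrating \eqref{key} over time and using \eqref{rate} shows that every feasible policy has time average at least $G(\beta)-c/m$. The policy with threshold $\beta$ is feasible. By \eqref{id} and the renewal-reward theorem, its time average is $m^{-1}\int GS_\beta=G(\beta)-c/m$.

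For \eqref{upper}, assume that $x=\esssup\Xi$ is finite, and note that $x\ge c\ge0$. Put $V(r)=\lambda^{-1}\int K(q-r)N(dq)$. This process is left-continuous, and on each bounded interval it is dominated by an integrable variable. By stationarity, $E[V(r)\mid\F_r]\le x$ for each fixed $r$. Hence
\begin{equation}\label{stop}
E[V(\tau)\mathbf 1\{\tau\le t\}]\le x\Pr(\tau\le t)
\end{equation}
for every nonnegative stopping time $\tau$ with countably many values.

Fix $j\ge1$, the seed and the delays. Choose stopping times $0\le\tau_l<R_j$ converging to $R_j$. Round $\tau_l$ up to a grid so fine that the result is at least $R_j$ with probability at most $2^{-l}$. By the Borel--Cantelli lemma, the rounded times converge to $R_j$, eventually from below. Dominated convergence then extends \eqref{stop} to $\tau=R_j$.

Now sum \eqref{key} over the queries in $[B_U,t]$. Since $K$ has compact support and requests are at least $B_L$ apart, the boundary terms have bounded expectation. Thus
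\[
\frac1{\lambda t}E\int_{(0,t]}g(\Delta)\,dN\ge G(\beta)-\frac1tE\sum_{R_j\le t}V(R_j)-o(1)\ge G(\beta)-x\frac{E[n(t)]}t-o(1).
\]
By \eqref{rate}, $x\bar r\le c/m+(x-c)/E[Y]$, and \eqref{upper} follows.

\section{Proof of Proposition \ref{pr:move}}\label{app:move}
\textit{The policy.} After a request at time $r$ with delay $y$, make the next request at the first $t$ with $t-r\ge\max(y,b(t))$. Because $t-b(t)$ is continuous and nondecreasing,
\begin{equation}\label{surv}
\text{the next request is later than }t\iff t-r<\max(y,b(t)).
\end{equation}
To start, wait until $t_0=B_U$ and draw a fictitious pair $(r,y)$ from the law
\[
\mathbf 1\{0\le t_0-r<\max(y,b(t_0))\}\,\rho(r)\,dr\,F(dy),
\]
which has mass one by \eqref{mass}. Apply the rule to this pair to obtain $R_1>t_0$. The first wait is bounded, and later waits are at most $3\beta/2\le M$. Each request time is the first zero of a continuous adapted process that starts below zero, so it is predictable.

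\textit{The request intensity.} Fix the query path, and let $\tilde\rho$ be the mean measure of $R_1,R_2,\dots$. For $t\ge t_0$, split according to the last request up to $t$, which may be the fictitious one. By \eqref{surv},
\[
1=\int_{-\infty}^{t_0}S_{b(t)}(t-r)\rho(r)\,dr+\int_{(t_0,t]}S_{b(t)}(t-r)\,\tilde\rho(dr).
\]
By \eqref{mass}, the same equation holds with $\rho(r)dr$ in place of $\tilde\rho(dr)$. Every $S_b$ equals one on $[0,B_L)$. So if the two measures agree on $(t_0,t_1]$, they give equal mass to $(t_1,t]$ for all $t\le t_1+B_L$. By induction they agree on $(t_0,\infty)$. This gives the stated rate. The same decomposition shows that, for all $s$ beyond a fixed time, $A(s)$ has density $u\mapsto S_{b(s)}(u)\rho(s-u)$.

\textit{The cost.} By \eqref{id}, for large $t$,
\[
E_N[g(\Delta(t))]=G(\beta)+\iint\big[g(y+u)-g(y+\beta)\big]S_{b(t-y)}(u)\,\rho(t-y-u)\,du\,F(dy).
\]
With $S_\beta$ in place of $S_{b(t-y)}$, the double integral equals
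\[
-(K*\rho)(t)=-\frac cm-\frac\epsilon m(K*\eta)(t).
\]
For each $s$, the difference $S_{b(s)}-S_\beta$ has one sign and vanishes unless $|u-\beta|\le\delta$. Its integral against $\rho(s-u)$ is $1-(S_\beta*\rho)(s)$, which has modulus at most $\epsilon d$. Hence
\[
E_N[g(\Delta(t))]\le\gopt-\frac\epsilon m(K*\eta)(t)+\epsilon d\osc(\delta).
\]
Finally, Fubini's theorem and stationarity give
\[
E\int_{(0,t]}(K*\eta)\,dN=\int_0^tE\Big[\eta_r\int K(q-r)N(dq)\Big]dr+O(1)=\lambda t\,E[\eta\,\Xi]+O(1).
\]
This proves \eqref{gain}.

\section{Proof of Theorem \ref{th:dom}}\label{app:dom}
\textit{Step 1: a lower bound on $\gopt$.} We combine the Lagrangian method of \cite{Sun} with conditioning on the infinite past, as in \cite{Algoet}. Extend the delays to a two-sided stationary ergodic sequence, and let $\mathcal Y_j=\sigma(Y_l:l\le j)$. For $\mathcal Y_0$-measurable $Z\in[0,M]$, put
\[
C(Z)=E\int_{Y_0}^{Y_0+Z+Y_1}g,\qquad\ell(Z)=E[Y_0+Z],\qquad\gamma=\inf\Big\{\frac{C(Z)}{\ell(Z)}:\ell(Z)\ge\frac1f\Big\}.
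\]
The functional $C-\gamma\ell$ is convex and is nonnegative on $\{\ell\ge1/f\}$, and $\ell(M)>1/f$. So there is a Lagrange multiplier $\theta\ge0$ such that $C-\gamma\ell\ge\theta(\ell-1/f)$ for all $Z$. The sequence
\[
H_j=\min_{0\le z\le M}\Big\{E\Big[\int_{Y_j}^{Y_j+z+Y_{j+1}}g\,\Big|\,\mathcal Y_j\Big]-(\gamma+\theta)(Y_j+z)+\frac\theta f\Big\}
\]
is bounded, stationary and ergodic. Taking $Z$ to be the least minimizer at $j=0$ shows that $E[H_0]\ge0$.

Take any feasible policy, and regard the queries as part of its seed. Then $Z_j$ and $\{R_j\le t\}$ are determined by $\mathcal Y_j$ and the seed. Summing over the intervals $[D_j,D_{j+1})$ with $R_j\le t$ gives
\[
E\int_0^tg(\Delta)-(\gamma+\theta)t+\frac\theta fE[n(t)]\ge E\sum_{j<n(t)}H_j-O(1)\ge-o(t).
\]
The last step uses the ergodic theorem and bounded convergence, since $n(t)\to\infty$ and $n(t)\le1+t/B_L$. As $\bar r\le f$, we conclude that $\gopt\ge\gamma$.

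\textit{Step 2: a stationary rule with finite memory.} Fix $\epsilon>0$. Take a nearly optimal $Z$ and replace it by $E[Z\mid Y_{-l},\dots,Y_0]$, with $l\ge1$ large. This preserves $\ell=\ell(Z)\ge1/f$, and by martingale convergence we can ensure that $\gamma':=C(Z)/\ell\le\gamma+\epsilon$. Applying this rule at every index, with $R_0=0$, gives a reference system with request rate $1/\ell$. Let $\Delta^0$ be its age process.

The suspension flow over the delay shift with roof $X=Y_0+Z$ is ergodic. Explicitly, reweight the law of the delays by $X/\ell$, and let $U$ be uniform on $[0,X]$. Then $g(\Delta^0(U+\cdot))$ is stationary and ergodic, with mean $\gamma'$. The weight is at least $B_L/\ell$, and both $U$ and $g(\Delta^0)$ are bounded. The mean ergodic theorem therefore gives, under the original law,
\begin{equation}\label{unif}
\lim_{w\to\infty}\sup_tE\Big|\frac1w\int_t^{t+w}g(\Delta^0)-\gamma'\Big|=0 .
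\end{equation}

\textit{Step 3: a random shift.} Let $Z_0$ be uniform on $[0,w]$ and independent of everything else. Let $Z_j=0$ for $1\le j<l$, and follow the rule for $j\ge l$. This policy is feasible. For all $t$ beyond a deterministic time,
\[
\Delta(t)=\Delta^0(t-J-Z_0),
\]
where $J$ is a function of the delays with $|J|\le lM$. By \eqref{unif}, for large $w$ we have $E[g(\Delta(t))]\le\gamma+2\epsilon$ at all such $t$. The age is bounded and independent of the queries, and $Q_k\to\infty$. Hence $\hopt\le\gamma+2\epsilon\le\gopt+2\epsilon$. Let $\epsilon\to0$.

\section{Proof of Theorem \ref{th:lin}}\label{app:lin}
Define the stationary signed random measure $\nu(B)=\int N(B+y)F(dy)-\lambda|B|$ on bounded Borel sets. It has mean zero, and
\[
\lambda(\Xi-c)=E\Big[\int\kappa\,d\nu\,\Big|\,\F_0\Big].
\]
Condition \eqref{unpred} says that the conditional mean of $\nu$ given $\F_0$ vanishes on $(0,\infty)$. Since $\nu(\{0\})=0$ almost surely, it implies $\Xi=c$.

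Conversely, let $\Xi=c$. Stationarity and the tower property give
\begin{equation}\label{trans}
E\Big[\int\kappa(u-s)\,\nu(du)\,\Big|\,\F_0\Big]=0,\qquad s\ge0 .
\end{equation}
Fix a smooth $\psi$ with compact support in $(0,\infty)$, and put $w_t=E[\int\psi(u-t)\nu(du)\mid\F_t]$. This process is stationary and square-integrable, with mean zero. For $t\ge0$ its covariance is
\[
C(t)=E[w_0w_t]=E\Big[w_0\int\psi(u-t)\,\nu(du)\Big],
\]
which is continuous. By Bochner's theorem, $C(t)=\int e^{-i\omega t}\Lambda(d\omega)$ for a finite nonnegative measure $\Lambda$.

The function $\kappa$ has bounded variation. So $\chi=\kappa+\beta\kappa'$, with the derivative taken in the sense of distributions, is a finite signed measure with compact support in $[0,\infty)$. The function $\psi*\chi=(\psi+\beta\psi')*\kappa$ is a superposition of translates $\kappa(\cdot-s)$ with $s>0$. By \eqref{trans},
\[
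0=E\Big[w_0\int(\psi*\chi)\,d\nu\Big]=\int C\,d\chi=\int\operatorname{Re}\big[(1+i\beta\omega)\hat\kappa(\omega)\big]\Lambda(d\omega).
\]
The last integrand equals $c\ge0$ at $\omega=0$, and is positive elsewhere by Lemma \ref{lem:pos}. Hence $\Lambda$ is concentrated at $0$, and $w_t=w_0$ almost surely for each $t$. By ergodicity, $w_0=E[w_0]=0$. Approximating $\mathbf 1_{(0,x]}$ boundedly and pointwise by such functions $\psi$, all supported in $(0,x+1)$, gives \eqref{unpred}.

\section{Proof of Theorem \ref{th:per}(ii)}\label{app:per}
Here $\beta=B_L$, $S_\beta=S_0$ and $m=E[Y]$.

\textit{Sufficiency.} Let $K_T=S_0*\mu$. Integrating over a period gives $\mu([0,T))=c/m$. Take $Q_k=kT$. By \eqref{key},
\[
\frac1nE\sum_{k=1}^ng(\Delta(kT))\ge G(\beta)-\frac1n\int E\sum_{R_j\le nT}S_0(-x-R_j)\,\mu(dx)-o(1).
\]
The integrand is at most one by \eqref{busy}, and vanishes unless $0\le-x\le nT+B_U$. Thus $\hopt\ge G(\beta)-c/m=\gopt$, and Theorem \ref{th:dom} gives equality.

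\textit{Necessity.} The functions $S_0*\mu$ form a convex cone in $L^2(\mathbb R/T\mathbb Z)$. This cone is closed. Indeed, if $S_0*\mu_l$ converges, then the masses $\mu_l([0,T))$ are bounded. A subsequence converges weakly on the circle to some $\mu$, and the Fourier coefficients identify the limit of $S_0*\mu_l$ as $S_0*\mu$. Both $K_T$ and $S_0*\mu$ are right-continuous, so they are equal if they agree almost everywhere.

Suppose that $K_T$ is outside the cone. By separation, there is a periodic $\psi\in L^2$ such that $\int_0^T\psi(-v)h(v)\,dv$ is positive for $h=K_T$ and nonpositive for $h$ in the cone. Taking $\mu$ to consist of one atom per period, we get
\[
(K*\psi)(0)>0,\qquad S_0*\psi\le0\ \text{ everywhere}.
\]
Mollify $\psi$, subtract a small constant, and rescale. We may then assume that $\psi$ is smooth, that $|\psi|\le1$, that $(K*\psi)(0)>0$, and that $S_0*\psi\le-\theta m$ for some $\theta>0$. In particular, $\psi$ has negative mean.

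Take $\eta$ as in \eqref{pereta}, with $d=1$ and $\epsilon\le1/2$. Then $1/(2m)\le\rho\le2/m$, and
\[
\int_{B_L}^{b(t)}F(u)\rho(t-u)\,du=1-(S_0*\rho)(t)\in[\epsilon\theta,\epsilon].
\]
Let $\delta=\sup_t(b(t)-B_L)$, which does not depend on $\Theta$. Since $F>0$ on $(B_L,\infty)$, the upper bound shows that $\delta\to0$ as $\epsilon\to0$. The lower bound gives $F(b(t))\ge\epsilon\theta m/(2\delta)$. For $b=b(t)$ and $h>0$,
\[
(S_{b+h}*\rho)(t+h)\ge(S_b*\rho)(t+h)+\frac{hF(b)}{2m}\ge1+h\epsilon\Big(\frac\theta{4\delta}-\frac{m_b}m\|\psi'\|_\infty\Big).
\]
As $m_b\le m+\delta$, this is at least one for all $t$ and $h$ when $\epsilon$ is small. So $t-b(t)$ is nondecreasing, and Proposition \ref{pr:move} applies. Its policy has rate below $1/m\le f$, and query average at most
\[
\gopt-\epsilon\big[(K*\psi)(0)/m-\osc(\delta)\big].
\]
This is below $\gopt$ for small $\epsilon$.

\section{Proof of Theorem \ref{th:rate}}\label{app:rate}
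\textit{Lower bound.} Write $\omega=\omega_n$ and $q=q_n$; we may assume that $q>0$. In Lemma \ref{lem:pos} we have $a-1\ge\beta^2\omega^2/(2a)$, so
\[
|\hat K(\omega)|\ge|\phi(\omega)|\frac{p(a-1)^2}{2a\omega^2}\ge\frac{\beta q}\omega .
\]
In \eqref{pereta}, take $\psi(t)=\cos(\omega t+\theta)$, with $\theta$ chosen so that $(K*\psi)(0)=|\hat K(\omega)|$. Then $E[\eta]=0$. Since
\begin{equation}\label{Shat}
\hat S_\beta(\omega)=\big(1-E[e^{-i\omega\max(Y,\beta)}]\big)/(i\omega),
\end{equation}
we may take $d=\min\{1,2/(m\omega)\}$. With $s=\epsilon/(m\omega)$, Proposition \ref{pr:move} and Lemma \ref{lem:wait} give
\[
\gopt-\hopt\ge\beta\,(qs-6s^2/p),\qquad0<s\le p/(3m\omega).
\]
The choice $s=\min\{pq/12,\,p/(3m\omega)\}$ proves \eqref{explicit}. Under the decay hypothesis $q_1$ has exact order $T^\alpha$, which gives the asymptotic lower bound.

\textit{Upper bound for $\alpha\le1$.} Since $\kappa$ has bounded variation, $\hat\kappa(\omega)=O(1/|\omega|)$. By \eqref{upper},
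\[
\gopt-\hopt\le\frac1{E[Y]}\sum_{n\ne0}|\hat K(\omega_n)|=O(T^{1+\alpha}).
\]

\textit{Upper bound for $\alpha>1$.} Now $\phi$ is integrable, so $Y$ has a density. By \eqref{Shat} and the Riemann--Lebesgue lemma, $|\omega\hat S_\beta(\omega)|\ge1-F(\beta)-o(1)$ as $|\omega|\to\infty$. For small $T$ we may therefore define the real periodic functions
\[
v(s)=\sum_n\phi(\omega_n)e^{-i\omega_ns},\qquad
\xi(s)=-\sum_{n\ne0}\phi(\omega_n)\frac{\hat\kappa(\omega_n)}{\hat S_\beta(\omega_n)}e^{-i\omega_ns}.
\]
Their means are $1$ and $0$, and $v-1$ and $\xi$ are uniformly $O(T^\alpha)$. By construction,
\begin{equation}\label{cancel}
\int\big[\kappa(u)v(r+u)+S_\beta(u)\xi(r+u)\big]du=c\qquad\text{for every }r .
\end{equation}
Take $Q_k=kT$. The function $v/T$ is the density of $-Y\bmod T$. So by \eqref{id}, the query average of any policy is
\[
E[Y]+\limsup_{t\to\infty}\frac1t\int_0^tE[A(s)]\,v(s)\,ds .
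\]
Apply \eqref{lb} with $\psi(u)=u$ and $b=\beta+\xi(s)/v(s)$. With $\delta=\sup|\xi/v|=O(T^\alpha)$, we have
\[
(b-u)S_b(u)\le\kappa(u)+(b-\beta)S_\beta(u)+\delta\,\mathbf 1\{|u-\beta|\le\delta\}.
\]
Multiply \eqref{lb} by $v(s)>0$ and integrate over $s$. The term $bv=\beta v+\xi$ has mean $\beta$. By \eqref{cancel}, each request subtracts at most $c+O(\delta^2)$, apart from bounded boundary terms. Using \eqref{rate}, we obtain
\[
\hopt\ge E[Y]+\beta-c/m-O(\delta^2)=\gopt-O(T^{2\alpha}).
\]

\end{document}
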